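# Accurate Two-Party Private Inner Product Requires Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties holding vectors in $\{\pm1\}^n$ can privately estimate their inner product with error of order $\sqrt n$, and with constant error if they use oblivious transfer (OT). OT was known to be necessary for error $O(n^{1/6})$, while the range up to $\sqrt n$ remained open. In this work, we close the gap. For all constants $\epsilon,\gamma>0$ there is a $c>0$ such that any computationally $\epsilon$-differentially private protocol that achieves error $c\sqrt n$ with probability $\gamma$ implies OT. We measure each party's knowledge by a restricted $\chi^2$-divergence, and show that bounds on this divergence alone are enough to build OT. The same method shows that any constant improvement over randomized response for private XOR implies infinitely-often OT.

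## 1 Introduction

Two-party differential privacy lets two data holders compute a joint statistic while each protects its records from the other. The standard test case is the inner product of $x,y\in\{\pm1\}^n$, or equivalently their Hamming distance. A trusted curator can release it with constant error. Two parties who want information-theoretic privacy must accept error of order $\sqrt n$ [18, 11]. If privacy is required only against efficient adversaries, then oblivious transfer restores constant error [1, 19]. This raises the question of whether every protocol that beats $\sqrt n$ needs an assumption as strong as OT.

Prior work has answered parts of this question. Haitner, Mazor, Silbak and Tsfadia [11] showed that error $c\sqrt n$ implies key agreement, a primitive from which OT has no black-box construction [6]. With Yan, they later showed that error $O(n^{1/6})$ implies OT [12]. To our knowledge, this is the best previous bound. A parallel line of work concerns the XOR of two bits, for which randomized response is the best unconditional protocol [8]. Here OT follows from accuracy close to that of a curator [7], or from advantage $C\epsilon^2$ for a large constant $C$ [10].

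In this paper, we show that error $c\sqrt n$ already implies OT, for every constant privacy parameter and every constant success probability (Theorem 4). Private protocols with error $o(\sqrt n)$ therefore exist if and only if OT does.

The first challenge is to describe what an efficient party knows. We take the approach of Chaudhuri, Imola and Machanavajjhala [2], who model a bounded adversary by restricting the variational form of a divergence to the adversary's function class. We use the divergence of order two, and the class of efficient functions of one party's view. A party's knowledge then becomes an orthogonal projection.

We next study the properties of this measure. It is observed in [2] that restricting the adversary to linear functions loses nothing for the KL divergence between two Gaussians of equal variance. This suggests making the protocol's output Gaussian. We show that summing over independent executions turns bounds on the restricted divergence into an approximate Gaussian channel, secure against all efficient adversaries. Such a channel yields OT. We then extract the required bounds from any accurate inner product protocol.

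We conclude with XOR. Infinitely-often OT exists exactly when the two projections of some protocol fail to commute. This shows that the accuracy of randomized response is the exact threshold above which private XOR implies infinitely-often OT.

The main technical difficulty is to produce noise that neither party knows, although each may know most of the other's input. We run the protocol on nearby inputs and take differences, which gives sparse vectors that are almost entirely hidden. We then split the coordinates into three parts, and leave one part unopened.

Several ingredients are borrowed. Opening complementary random parts of the two inputs is from [11], and recovering coordinates from a predictor of random sums goes back to [4]. The sparse differences rely on privacy amplification by sampling [15]. Letting honest parties use nearly optimal efficient predictors is from [13]. Obtaining OT from a noisy channel by post-selection goes back to [3], and was done for Gaussian channels in [14].

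## 2 Preliminaries

### 2.1 Protocols and Privacy

The security parameter is $k$, and all asymptotic notation refers to $k\to\infty$. *Efficient* means probabilistic polynomial time. Our proofs hold both with and without polynomial advice, provided that one convention is used throughout.

The parties, Alice and Bob, are semi-honest. Their views $V_A$ and $V_B$ consist of their inputs, coins and messages. We treat a random choice with rational probabilities as a single coin toss, since the underlying bits can be resampled from the outcome. Public coins are tossed by one party and sent to the other.

An *efficient function* is a uniformly bounded sequence $h=(h_k)$ of real functions such that an efficient algorithm, given $(1^k,1^d,v)$, estimates $h_k(v)$ with expected error at most $1/d$. The acceptance probability of an efficient algorithm is an example. The class is closed under sums, products, clipping, and averaging over efficiently samplable randomness.

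**Definition 1 (Privacy).** Let $\Pi$ be an efficient protocol with inputs in $\{\pm1\}^n$, where $n=n(k)$ is polynomially bounded and efficiently computable. Run it on independent uniform inputs $x,y$, and let $I$ be an independent uniform index. We call $\Pi$ *$\epsilon$-private* if, for every efficient $h\ge0$ and every $s\in\{\pm1\}$,
$$\mathbb E[h(V_B,I,x_{-I})\mid x_I=s]\le e^\epsilon\,\mathbb E[h(V_B,I,x_{-I})\mid x_I=-s]+o(1),$$
and the same holds with the parties exchanged.

This follows by averaging from the usual indistinguishability-based $(\epsilon,\delta)$-computational differential privacy [19], in which the distinguisher knows the two neighboring inputs, whenever $\delta=o(1)$.

### 2.2 Oblivious Transfer

**Definition 2 (Oblivious Transfer).** Consider an efficient protocol without inputs, in which Alice outputs $a_0,a_1\in\{\pm1\}$ and Bob outputs $b\in\{0,1\}$ and $a'\in\{\pm1\}$. It is an *$\eta$-weak OT* on an infinite set $\mathcal K\subseteq\mathbb N$ if, for every efficient adversary and all large $k\in\mathcal K$:

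- $\Pr[a'\ne a_b]\le\eta$;
- the adversary guesses $b$ from $V_A$ with probability at most $\frac12+\eta$;
- the adversary guesses $a_{1-b}$ from $V_B$ with probability at most $\frac12+\eta$.

When the error and the advantages are negligible, the protocol is an *infinitely-often OT*. If also $\mathcal K=\mathbb N$, it is an *OT*.

We use Wullschleger's amplification theorem for computational weak OT in the semi-honest model.

**Fact 1 ([20]).** There is an absolute constant $\eta_0>0$ such that any $\eta_0$-weak OT can be transformed into one with negligible error and advantages.

The transformation and its security reduction are black-box and keep $k$ fixed, so they apply on any set $\mathcal K$. The adversary in [20] is also told whether $a'=a_b$. This changes its success probability by at most $\eta_0$, and so affects only the value of the constant.

### 2.3 Restricted Divergences

For distributions $P$ and $Q$, put $Z=dP/dQ-1$. Given a linear class $\mathcal H$ that contains the constants, the $\mathcal H$-restricted $\chi^2$-divergence is
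$$\sup_{h\in\mathcal H}\ 2\,\mathbb E_Q[Zh]-\mathbb E_Q[h^2].\tag{1}$$
This is twice the restricted $\alpha$-divergence of [2] at $\alpha=2$. Expression (1) makes sense for any square-integrable $Z$, and measures how much of $Z$ the class $\mathcal H$ can predict.

## 3 Capacity Bounded Correlation

Fix an efficient protocol without inputs. A protocol with inputs is included by letting the parties sample them.

Expectations need not converge as $k\to\infty$, so we take limits along a free ultrafilter $\mathcal U$ on $\mathbb N$. Every infinite set belongs to some free ultrafilter. Hence a strict bound that holds along every $\mathcal U$ holds for all large $k$.

For sequences $Z,Z'$ of random variables with bounded second moments, write
$$\langle Z,Z'\rangle=\lim_{\mathcal U}\mathbb E[Z_kZ'_k],\qquad \|Z\|^2=\langle Z,Z\rangle.$$
Following (1), define
$$\|Z\|_B^2=\sup_h\ 2\langle Z,h\rangle-\|h\|^2,$$
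where $h$ ranges over efficient functions of $V_B$. Equivalently, $\|Z\|_B$ is the least $C$ such that $\langle Z,h\rangle\le C\|h\|$ for all such $h$. It is a seminorm, and $\|Z\|_B\le\|Z\|$. Define $\|Z\|_A$ in the same way.

**Definition 3 ($(\rho,\eta)$-Pair).** Let $f$ be an efficient function of $V_A$, and let $g$ be an efficient function of $V_B$. They form a *$(\rho,\eta)$-pair* along $\mathcal U$ if $\|f\|$ and $\|g\|$ lie in $[1-\eta,1+\eta]$, and
$$\|f-\rho g\|_B\le\eta,\qquad \|g-\rho f\|_A\le\eta.$$

Thus $\rho g$ is nearly Bob's best efficient prediction of $f$, and $\rho f$ is nearly Alice's best efficient prediction of $g$. Private coins give $\rho=0$, and a shared key gives $\rho=1$. We will see that every value in between gives OT.

## 4 Properties

We now establish four properties of these definitions. The proofs appear in Appendix A.

**Duality.** A restricted divergence can be written as the least unrestricted divergence among the distributions that the class cannot distinguish from the given one. This duality underlies the composition theorems of [2]. In our setting the minimizer is a conditional expectation, on a limit space of the kind used in [5].

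**Lemma 1.** *Uniformly bounded sequences of random variables can be identified with random variables on one probability space, preserving continuous pointwise operations and taking $\lim_{\mathcal U}\mathbb E$ to expectation. There is a $\sigma$-algebra $\mathcal B$ on this space such that efficient functions of $V_B$ are dense in $L^2(\mathcal B)$. With $P_B=\mathbb E[\,\cdot\mid\mathcal B]$, we have $\|Z\|_B=\|P_BZ\|$ for bounded $Z$. The same holds for Alice, with $\mathcal A$ and $P_A$.*

**Aggregation.** Definition 3 controls only predictions of the mean. Summing over independent executions extends this control to the whole distribution. Run $m$ executions, draw public uniform signs $\xi_1,\dots,\xi_m$, and set
$$F=\frac1{\sqrt m}\sum_{j=1}^m\xi_jf_j,\qquad G=\frac1{\sqrt m}\sum_{j=1}^m\xi_jg_j,$$
where $f_j,g_j$ are the values of $f,g$ in execution $j$. We call this a *block*. For a standard normal $N$, write $T_\rho\phi(t)=\mathbb E\,\phi(\rho t+\sqrt{1-\rho^2}\,N)$.

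**Theorem 1.** *Let $0<\rho<1$ and $\eta\le1$, and let $(f,g)$ be a $(\rho,\eta)$-pair bounded by $M\ge1$. Let $\phi\in C^3(\mathbb R)$ have compact support, with $\phi,\phi',\phi''$ efficiently computable. For every efficient function $h$ of Bob's view of the block with $|h|\le1$,*
$$\Big|\lim_{\mathcal U}\mathbb E\big[h\cdot(\phi(F)-T_\rho\phi(G))\big]\Big|\le C_{\rho,\phi}\Big(\eta+\frac{M^3}{\sqrt m}\Big).$$
*The same holds with the parties exchanged.*

**Completeness.** By Theorem 1, neither party can efficiently learn much more about the other's sum than a Gaussian channel would reveal. This is enough for OT.

**Theorem 2.** *For every $\rho\in(0,1)$ there is an $\eta(\rho)\in(0,1]$ with the following property. If $(f,g)$ is a $(\rho,\eta(\rho))$-pair along some free ultrafilter, then infinitely-often OT exists. If it is such a pair along every free ultrafilter, then OT exists.*

**Commutation.** For unbounded parties, the two views are independent given the transcript, so the two projections commute. For efficient parties, OT is the only obstruction.

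**Theorem 3.** *Infinitely-often OT exists if and only if $P_AP_B\ne P_BP_A$ for some efficient protocol and some free ultrafilter.*

This is a computational counterpart of the completeness criteria for finite correlations [16, 17]. Here the views may be long, and may determine each other statistically.

## 5 Private Inner Product

Table 1 compares our results with earlier ones.

| Task | Best without assumptions | Known to imply OT | This paper |
|---|---|---|---|
| Inner product, error | $\Theta(\sqrt n)$ [18, 11] | $O(n^{1/6})$ [12] | $c\sqrt n$ implies OT |
| XOR, success probability | $\frac12+\frac12\tanh^2(\epsilon/2)$ [8] | near the curator's [7], or $\frac12+C\epsilon^2$ [10] | any constant improvement implies infinitely-often OT |

*Table 1: Accuracy of two-party private protocols, for constant $\epsilon$.*

**Our Result.** We need accuracy only on uniform inputs, and only Bob has to learn the estimate.

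**Theorem 4 (Inner Product).** *For all $\epsilon>0$ and $\gamma\in(0,1]$ there is a $c>0$ such that the following holds. Let $\Pi$ be an $\epsilon$-private protocol with $n(k)\to\infty$. Suppose that on uniform inputs, for all large $k$, Bob's output satisfies*
$$\Pr\Big[\,\Big|\mathrm{out}-\sum_ix_iy_i\Big|\le c\sqrt n\,\Big]\ge\gamma.$$
*Then OT exists. Moreover, there are absolute constants $c_0,\gamma_0>0$ such that $c=c_0e^{-4\epsilon}$ suffices when $\gamma\ge1-\gamma_0$.*

The order $\sqrt n$ is optimal, since randomized response achieves error $O_\epsilon(\sqrt n)$ on all inputs with no assumptions. The construction uses $\Pi$ as a black box and needs no advice of its own.

**The Protocol.** The parameters are an integer $K$ and a rational $q\in(0,\frac12]$, both constant. Put $p=2q(1-q)$ and $J=K^4$.

1. Alice draws a uniform $x^0\in\{\pm1\}^n$. She makes two copies $x^1,x^2$, flipping each coordinate of each copy independently with probability $q$. She sets $u=(x^1-x^2)/2$. Bob forms $y^0,y^1,y^2$ and $v=(y^1-y^2)/2$ in the same way.
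2. The parties run $\Pi$ on all four pairs $(x^\alpha,y^\beta)$ with $\alpha,\beta\in\{1,2\}$. Bob computes $o^*=\frac14\sum_{\alpha,\beta}(-1)^{\alpha+\beta}\mathrm{out}_{\alpha\beta}$, which estimates $\sum_iu_iv_i$.
3. They publicly draw a uniform $j\in\{1,\dots,J\}$, and set $\tau=(2K^2)^{-2j}$ and $\sigma=p\sqrt{\tau n}$. They publicly draw a set $T$ containing each coordinate independently with probability $\tau$. Alice sends $u_i$ for $i\notin T$. Bob computes $o=o^*-\sum_{i\notin T}u_iv_i$.
4. If $|o|\le K\sigma$, Bob announces $\lambda=1$ and the multiple $z$ of $1/K$ nearest to $o/\sigma$. Otherwise he announces $\lambda=z=0$.
5. They publicly assign each element of $T$, independently and uniformly, to one of $T_1,T_2,T_3$. Bob sends $v_i$ for $i\in T_1$, and Alice sends $u_i$ for $i\in T_2$.

Write $W_\ell=\sum_{i\in T_\ell}u_iv_i$. Alice knows $W_1$ and Bob knows $W_2$, so they can respectively compute
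$$f^*=\lambda\Big(\frac{3W_1}\sigma-z\Big),\qquad g^*=\l\lambda\Big(z-\frac{3W_2}\sigma\Big).$$

Steps 3 and 4 let the parties recognize when the estimate is accurate, so that $z\approx(W_1+W_2+W_3)/\sigma$ when $\lambda=1$. It follows that $f^*-\frac12g^*\approx\frac32S$ and $g^*-\frac12f^*\approx-\frac32S'$, where
$$S=\lambda\,\frac{W_1-W_3}\sigma,\qquad S'=\lambda\,\frac{W_2-W_3}\sigma.$$
To obtain a pair with $\rho=\frac12$, it remains to show that Bob cannot predict $S$ and Alice cannot predict $S'$.

**Proof Ingredient: Linear Adversaries Suffice.** Once $T_1$ is fixed, the split between $T_2$ and $T_3$ is a vector of independent signs, and $S'$ is linear in these signs. Only the linear part of Alice's predictor can correlate with $S'$. Its coefficients are predictors of individual coordinates of $v$, and these are hard to predict because $v$ is sparse.

**Theorem 5.** *If $\Pi$ is $\epsilon$-private and $n\to\infty$, then along every free ultrafilter,*
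$$\|S\|_B\le2e^{2\epsilon}\sqrt p\qquad\text{and}\qquad\|S'\|_A\le2e^{2\epsilon}\sqrt p.$$

Theorems 4 and 5 are proved in Appendix B.

## 6 Private XOR

**Problem Setting.** The parties hold single bits $x,y\in\{\pm1\}$, and want a public output equal to $xy$. If each publishes a randomized response, then the product of the responses is correct with probability $\frac12+\frac12\tanh^2(\epsilon/2)$.

**Our Result.** Going beyond this value by any constant requires infinitely-often OT.

**Theorem 6 (XOR).** *Let $\Pi$ be an $\epsilon$-private protocol with $n=1$, whose output $\mathrm{out}\in\{\pm1\}$ is part of the transcript. If on uniform inputs*
$$\limsup_k\ \Pr[\mathrm{out}=xy]>\tfrac12+\tfrac12\tanh^2(\epsilon/2),$$
*then infinitely-often OT exists.*

The proof is in Appendix C. We remark that the results of [7, 10] need higher accuracy but give OT for all $k$, and that [10] also allows $\epsilon$ to vanish with $k$.

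## 7 Conclusion

We have shown that OT is necessary as soon as the error of a private inner product protocol falls to a small constant multiple of $\sqrt n$. We have also found the exact accuracy above which private XOR implies infinitely-often OT. Both results rest on the fact that restricted $\chi^2$-divergences, after aggregation, control every efficient adversary.

Two questions remain open. The first is whether Theorem 6 holds with OT for all security parameters; our proof chooses the honest parties' functions according to the ultrafilter. The second is to treat $\epsilon$ and $\gamma$ that vary with $k$, which requires a quantitative version of Theorem 1.

## A Duality, Aggregation, Completeness, and Commutation

**Proof (Of Lemma 1).** By the Gelfand representation, the algebra of uniformly bounded sequences of random variables is $C(\Omega)$ for a compact Hausdorff space $\Omega$. This identification preserves continuous pointwise operations. The functional $Z\mapsto\lim_{\mathcal U}\mathbb E Z_k$ is positive and maps $1$ to $1$. By the Riesz representation theorem, it is integration against a probability measure.

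Let $\mathcal B$ be generated by the efficient functions of $V_B$. They form an algebra over $\mathbb Q$ of bounded functions that contains $1$. By the functional monotone class theorem, they are dense in $L^2(\mathcal B)$. Finally, for $h\in L^2(\mathcal B)$,
$$2\langle Z,h\rangle-\|h\|^2=\|P_BZ\|^2-\|P_BZ-h\|^2,$$
and taking the supremum proves the lemma. $\square$

**Proof (Of Theorem 1).** We use Lindeberg's replacement method [9]. Implied constants depend only on $\rho$ and $\phi$.

Fix $\zeta\in(0,1)$. By Lemma 1 and clipping, there are efficient functions $\mu,\nu$ of $V_B$, with $|\mu|\le2M$ and $0\le\nu\le10M^2$, such that
$$\|\mu-P_Bf\|\le\zeta,\qquad\|\nu-P_B[(f-\mu)^2]\|\le\zeta.$$
These functions are used only in the analysis. Let $N_1,\dots,N_m$ be independent standard normals. In $\mathbb E[h\phi(F)]$, we replace $f_j$ by $\mu_j+\sqrt{\nu_j}N_j$, one index at a time.

For the $j$-th replacement, expand $\phi$ to second order around
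$$Y_j=\frac1{\sqrt m}\Big(\sum_{i<j}\xi_i(\mu_i+\sqrt{\nu_i}N_i)+\xi_j\mu_j+\sum_{i>j}\xi_if_i\Big).$$
The difference between the expectations before and after the replacement is
$$\frac1{\sqrt m}\,\mathbb E\big[h\xi_j\phi'(Y_j)(f_j-\mu_j)\big]+\frac1{2m}\,\mathbb E\big[h\phi''(Y_j)\big((f_j-\mu_j)^2-\nu_j\big)\big]+O\Big(\frac{M^3}{m^{3/2}}\Big).$$

The multipliers $h\xi_j\phi'(Y_j)$ and $h\phi''(Y_j)$ depend on execution $j$ only through Bob's view. All their other arguments are independent of that execution and can be sampled efficiently, the normals to any required precision. Averaging over these arguments gives efficient functions of Bob's view of execution $j$, bounded by $O(1)$. By the choice of $\mu$ and $\nu$, both expectations are $O(\zeta)$ in the limit.

Summing over $j$, we get
$$\lim_{\mathcal U}\mathbb E[h\phi(F)]=\lim_{\mathcal U}\mathbb E\big[h\phi(\bar\mu+\sqrt{\bar\nu}\,N)\big]+O\big(\zeta\sqrt m+M^3/\sqrt m\big),$$
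where $\bar\mu=m^{-1/2}\sum_j\xi_j\mu_j$ and $\bar\nu=m^{-1}\sum_j\nu_j$.

Because the signs are independent, $\|\bar\mu-\rho G\|=\|\mu-\rho g\|\le\eta+\zeta$. The variable $\bar\nu$ has standard deviation $O(M^2/\sqrt m)$, and its limiting mean is
$$\|f\|^2-\|P_Bf\|^2+O(\zeta)=1-\rho^2+O(\eta+\zeta).$$
Moreover, $|\sqrt{\bar\nu}-\sqrt{1-\rho^2}|\le|\bar\nu-(1-\rho^2)|/\sqrt{1-\rho^2}$. Since $\phi$ is Lipschitz, replacing $(\bar\mu,\bar\nu)$ by $(\rho G,1-\rho^2)$ costs $O(\eta+\zeta+M^2/\sqrt m)$. The theorem follows by letting $\zeta\to0$. $\square$

**Proof (Of Theorem 2).** We construct an $\eta_0$-weak OT, and then apply Fact 1.

*Choice of constants.* For $L\ge1$ and $\omega\in(0,1)$, put
$$\phi(t)=(1-t^2/\omega^2)_+^4,\qquad\phi_s(t)=\phi(t-sL)\quad(s=\pm1),\qquad\Phi=\phi_1+\phi_{-1}.$$
Let $\psi_s=T_\rho\phi_s$, $\Psi=T_\rho\Phi$ and $\psi=T_\rho\phi$. The functions $\Psi$ and $\psi$ are even and positive.

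As $\omega\to0$, the ratios $\psi_s(t)/\int\phi$ and $\psi(t)/\int\phi$ converge to the density of $\mathcal N(\rho t,1-\rho^2)$ at $sL$ and at $0$, respectively. The convergence is uniform for bounded $t$. Choose an integer $L$ with $e^{-2\rho L^2/(1-\rho^2)}<\eta_0/4$. For a small enough rational $\omega$, we then have
$$\psi_{-s}(t)\le\tfrac{\eta_0}2\,\Psi(t)\qquad\text{if }\phi_s(t)>0,\tag{2}$$
$$\psi_s(t)\le\tfrac{1+\eta_0}2\,\Psi(t)\qquad\text{if }\phi(t)>0,\tag{3}$$
$$\Psi(t)\psi(t')\le\tfrac{1+\eta_0}2\big(\Psi(t)\psi(t')+\Psi(t')\psi(t)\big)\qquad\text{if }\Phi(t)\Phi(t')>0.\tag{4}$$

*One attempt.* The parties run two independent blocks, obtaining $(F_0,G_0)$ and $(F_1,G_1)$.

- For each $i\in\{0,1\}$, Alice sets $a_i=s$ with probability $\phi_s(F_i)$, and rejects with the remaining probability.
- Bob draws a uniform $b\in\{0,1\}$. He sets $a'=s$ with probability $\phi_s(G_b)$, and rejects with the remaining probability. Independently, he also rejects with probability $1-\phi(G_{1-b})$.

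Each party announces only whether it has rejected. The attempt *succeeds* if neither has. The parties can implement these probabilities up to $o(1)$, which affects no limit below.

*Analysis of an attempt.* Let $M\ge1$ bound $f$ and $g$. Write $\approx$ for equality along $\mathcal U$ up to $O_\rho(\eta+M^3/\sqrt m)$. We apply Theorem 1 to one block at a time, with the test simulating the other block. Tests may contain the factors $\psi_s,\Psi,\psi$, since these are uniform limits of efficiently computable Lipschitz functions.

The central limit theorem applied to $G_0$ and $G_1$ gives
$$\Pr[\text{success}]\approx\mathbb E[\Phi(N)\Psi(N)]\cdot\mathbb E[\phi(N)\Psi(N)]=:\pi_\rho>0.$$

Consider an efficient adversary that guesses $a_{1-b}$ from Bob's view. Given his view of the two blocks, let $h_{i,s}$ be the probability that $b=i$, that Bob does not reject, and that the guess is $s$. Then
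$$\Pr[\text{success and correct guess}]\approx\sum_{i,s}\mathbb E\big[h_{i,s}\,\psi_s(G_{1-i})\Psi(G_i)\big].$$
The same expression with $\Psi$ in place of $\psi_s$ is $\approx\Pr[\text{success}]$. Since $h_{i,s}$ vanishes unless $\phi(G_{1-i})>0$, inequality (3) bounds the ratio of the two expressions by $(1+\eta_0)/2$.

For correctness, define $h_{i,s}$ with Bob's output $a'$ in place of the guess. Then
$$\Pr[\text{success and }a'\ne a_b]\approx\sum_{i,s}\mathbb E\big[h_{i,s}\,\psi_{-s}(G_i)\Psi(G_{1-i})\big],$$
and (2) bounds the corresponding ratio by $\eta_0/2$.

Finally, consider an adversary that guesses $b$ from Alice's view. Given her view of the blocks, let $h_i$ be the probability that she does not reject and that the guess is $i$. Then
$$\Pr[\text{success and correct guess}]\approx\tfrac12\sum_i\mathbb E\big[h_i\,\Psi(F_i)\psi(F_{1-i})\big],$$
$$\Pr[\text{success}]\approx\tfrac12\sum_i\mathbb E\big[h_i\big(\Psi(F_0)\psi(F_1)+\Psi(F_1)\psi(F_0)\big)\big].$$
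Inequality (4) bounds the ratio by $(1+\eta_0)/2$.

Now choose $\eta=\eta(\rho)$ small, and then $m=m(\rho,M)$ large, so that every error hidden in $\approx$ is below $\eta_0\pi_\rho/100$. Conditioned on success, the limiting error and both limiting advantages are then strictly less than $\eta_0$.

*Repetition.* The parties make up to $k$ attempts and use the first one that succeeds. The probability that all attempts fail tends to $0$ along $\mathcal U$. Failed attempts are independent of the successful one and can be simulated, so they do not help an adversary. The resulting protocol does not depend on $\mathcal U$.

If the hypothesis holds along every ultrafilter, then each bound holds for all large $k$. We therefore have an $\eta_0$-weak OT on $\mathbb N$.

Suppose that the hypothesis holds along one ultrafilter. It suffices to defeat countably many adversaries: all efficient machines in the uniform model, or the best circuit families of size $k^d$, for $d=1,2,\dots$, in the model with advice. For each adversary, the set of $k$ at which the bounds hold belongs to $\mathcal U$. Choose an increasing sequence whose $d$-th element lies in the first $d$ of these sets. The protocol is an $\eta_0$-weak OT on this sequence. $\square$

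**Proof (Of Theorem 3).** Suppose that the projections do not commute, and let $R=P_AP_BP_A$. This operator is self-adjoint with spectrum in $[0,1]$, and
$$\langle(R-R^2)Z,Z\rangle=\|(1-P_A)P_BP_AZ\|^2.$$
If $R=R^2$, then $P_BP_A=R$ would be self-adjoint, and the projections would commute. Hence the spectrum of $R$ contains some $\rho^2\in(0,1)$.

The operator $R$ vanishes on the orthogonal complement of $L^2(\mathcal A)$. So for each $\zeta>0$ there is a unit vector $f\in L^2(\mathcal A)$ with $\|Rf-\rho^2f\|\le\zeta$. Put $g=P_Bf/\rho$. Then
$$P_Bf=\rho g,\qquad\|P_Ag-\rho f\|\le\zeta/\rho,\qquad\big|\|g\|^2-1\big|\le\zeta/\rho^2.$$
Take $\zeta$ small, and approximate $f$ and $g$ by efficient functions using Lemma 1. This gives a $(\rho,\eta(\rho))$-pair, so Theorem 2 applies.

Conversely, take an OT on $\mathcal K$ and an ultrafilter containing $\mathcal K$. Correctness and security give $P_Ba_0=\mathbf 1[b=0]\,a_0$, and then $P_AP_Ba_0=a_0/2$. A product of commuting projections is a projection, and cannot have the eigenvalue $\frac12$. $\square$

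## B Inner Product

Throughout this appendix, $\theta=2pe^{2\epsilon}$, and $V$ denotes Alice's view of Steps 1 and 2. Lemmas 2 and 3 also hold with the parties exchanged.

### B.1 Privacy of Sparse Differences

**Lemma 2.** *For a uniform index $I$ and every efficient function $h=h(V,I,v_{-I})$,*
$$\mathbb E[hv_I]\le\theta\,\mathbb E|h|+o(1).$$
*The function may also depend on independent, efficiently samplable randomness.*

**Proof.** First let $h\ge0$, and average out any extra randomness. For $s=\pm1$, we have $v_I=s$ exactly when $(y^1_I,y^2_I)=(s,-s)$. This event has probability $p/2$. The event $(y^1_I,y^2_I)=(s,s)$ has probability $(1-p)/2$.

Change $y^2_I$ from $-s$ to $s$ in the two executions that use $y^2$, one execution at a time. In each step, the challenge execution has independent uniform inputs apart from this bit. A test that is given $I$, $y^2_{-I}$ and Alice's view of that execution can sample all the remaining inputs from their conditional distribution, and can simulate the other three executions. Applying Definition 1 twice therefore gives
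$$\mathbb E\big[h\,\mathbf 1[v_I=s]\big]\le\frac{pe^{2\epsilon}}{1-p}\,\mathbb E\big[h\,\mathbf 1[y_I^1=y_I^2=s]\big]+o(1)\le\theta\,\mathbb Eh+o(1),$$
where we used $p\le\frac12$.

For a general $h$, use $hv_I\le h_+\mathbf 1[v_I=1]+h_-\mathbf 1[v_I=-1]$. $\square$

The next lemma upgrades this bound from the mean to almost every execution. It will let us account for Bob's announcement in Step 4.

**Lemma 3.** *Let $R$ be efficiently samplable randomness, independent of Steps 1 and 2, that specifies a set $O\subseteq[n]$. Let $h_i$ be an efficient function of $(i,V,R,v_O)$ that vanishes for $i\in O$. Then*
$$D=\frac1n\sum_i\big(h_iv_i-\theta|h_i|\big)\quad\text{satisfies}\quad\mathbb E[D_+]\to0.$$

**Proof.** Let $\varphi(t)=\min(t_+,1)$, and let $D_{-i}$ be $D$ with its $i$-th term omitted. Put $\tilde h=h_I\varphi(D_{-I})$. This is zero when $I\in O$, and otherwise can be computed without $v_I$. It is therefore an efficient function of $(V,R,I,v_{-I})$.

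Since $|D-D_{-I}|=O(1/n)$, Lemma 2 gives
$$0\le\mathbb E[D\varphi(D)]=\mathbb E\big[\tilde hv_I-\theta|\tilde h|\big]+O(1/n)\le o(1).$$
The lemma follows because $t_+\le\zeta+t\varphi(t)/\zeta$ for every $\zeta\in(0,1]$. $\square$

**Proof (Of Theorem 5).** Let $H$ be an efficient function of Alice's final view, bounded by $B$. Condition on Steps 1–4 and on $T_1$. For $i\in T\setminus T_1$, let $r_i=1$ if $i\in T_2$, and $r_i=-1$ if $i\in T_3$. These signs are independent and uniform, and Alice can recompute her view for any choice of them.

The announcement $(\lambda,z)$ takes values in a finite set that does not depend on $k$. For each value $a$ in this set, let $H^a$ be $H$ with the announcement replaced by $a$. Define
$$\hat H_i^a=\mathbb E_r[H^ar_i],\qquad h_i^a=\sqrt n\,u_i\hat H_i^a\qquad(i\in T\setminus T_1),$$
and set both to zero for all other $i$. Bessel's inequality gives
$$\sum_i(\hat H_i^a)^2\le\mathbb E_r[(H^a)^2],\qquad\text{and hence}\qquad\frac1n\sum_i(h_i^a)^2\le B^2.$$

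Let $D^a=\frac1n\sum_i(h_i^av_i-\theta|h_i^a|)$. Clipping each $h_i^a$ to $[-M,M]$ changes $D^a$ by at most $(1+\theta)B^2/M$. The clipped functions are efficient, because $\hat H_i^a$ can be estimated to any inverse-polynomial precision by sampling $r$. Lemma 3 applies to them, with $R=(j,T,T_1)$ and $O=([n]\setminus T)\cup T_1$. Since $M$ is arbitrary, $\mathbb E[D^a_+]\to0$ for every $a$.

Let $a^*$ be the true announcement, which is fixed before $r$ is drawn. Since $\sqrt n/\sigma$ is bounded,
$$
\begin{aligned}
\mathbb E[HS']&=\mathbb E\Big[\frac{\lambda\sqrt n}\sigma\cdot\frac1n\sum_ih_i^{a^*}v_i\Big]\\
&\le\theta\,\mathbb E\Big[\frac1\sigma\sum_{i\in T}|u_i|\,|\hat H_i^{a^*}|\Big]+O(1)\sum_a\mathbb E[D^a_+]\\
&\le\theta\,\Big(\mathbb E\Big[\frac1{\sigma^2}\sum_{i\in T}u_i^2\Big]\Big)^{1/2}\big(\mathbb E H^2\big)^{1/2}+o(1).
\end{aligned}
$$
Here the first step averages over $r$, the second uses the definition of $D^a$, and the third uses the Cauchy–Schwarz and Bessel inequalities.

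Given $j$, the sum $\sum_{i\in T}u_i^2$ has mean $p\tau n=\sigma^2/p$. Therefore $\|S'\|_A\le\theta/\sqrt p=2e^{2\epsilon}\sqrt p$. The bound on $\|S\|_B$ follows by exchanging the parties and conditioning on $T_2$ instead. $\square$

### B.2 Accuracy and the Main Theorem

**Proof (Of Theorem 4).** Let $\eta=\eta(\frac12)$ be as in Theorem 2. By decreasing $\gamma$, we may assume that it is rational. Choose an integer $K\ge36/(\eta\gamma^2)$, choose $q$ so that $\sqrt p\le\eta\gamma^2e^{-2\epsilon}/12$, and put
$$c=p\,(2K^2)^{-J}.$$
Thus $c\sqrt n\le\sigma$ for every value of $j$. Define
$$\Delta=o^*-\sum_iu_iv_i,\qquad W=W_1+W_2+W_3,$$
so that $o=W+\Delta$. We assume throughout that $k$ is large.

*All four estimates are accurate with constant probability.* Let $A(x,y)$ be the probability that $\Pi$ has error at most $c\sqrt n$ on $(x,y)$. Given $x^0$ and $y^0$, the four inputs are independent, with $x^1,x^2$ identically distributed and likewise $y^1,y^2$. Two applications of Cauchy–Schwarz give
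$$\mathbb E\Big[\prod_{\alpha,\beta}A(x^\alpha,y^\beta)\,\Big|\,x^0,y^0\Big]\ge\mathbb E\big[A(x^1,y^1)\mid x^0,y^0\big]^4.$$
The pair $(x^1,y^1)$ is uniform, so Jensen's inequality yields $\Pr[|\Delta|\le c\sqrt n]\ge\gamma^4$.

Given $j$, the variable $W$ is a sum of $n$ independent symmetric terms in $\{0,\pm1\}$, and has variance $\sigma^2\ge1$. Hence $\mathbb E[W^4\mid j]\le3\sigma^4+\sigma^2\le4\sigma^4$. The same fourth moment bound holds for each $W_\ell$. By Chebyshev's inequality,
$$\pi_k:=\Pr[\lambda=1]\ge\gamma^4-(K-1)^{-2}\ge\gamma^4/2.\tag{5}$$

*The announced value is accurate.* We bound $\mathbb E[\lambda\Delta^2/\sigma^2]$ by considering three ranges.

- The range $|\Delta|\le\sigma/K$ contributes at most $1/K^2$.
- The intervals $(\sigma/K,2K\sigma]$ are disjoint for different $j$, and $\Delta$ is independent of $j$. The range $\sigma/K<|\Delta|\le2K\sigma$ therefore has probability at most $1/J$, and contributes at most $4/K^2$.
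- If $|\Delta|>2K\sigma$ and $\lambda=1$, then $|W|\ge|\Delta|/2>K\sigma$. Thus $\Delta^2/\sigma^2\le4W^4/(K^2\sigma^4)$, and this range contributes at most $16/K^2$.

Adding the rounding error, the variable $E=\lambda(z-W/\sigma)$ satisfies
$$\|E\|\le(\sqrt{21}+1)/K\le6/K.\tag{6}$$

*The outputs form a pair.* Fix any free ultrafilter, and let $\pi=\lim_{\mathcal U}\pi_k$. We have
$$f^*+E=\lambda\,\frac{2W_1-W_2-W_3}\sigma,\qquad g^*-E=\lambda\,\frac{W_1-2W_2+W_3}\sigma.$$
Given Steps 1–4, the coefficients of the terms $u_iv_i$ in either numerator are independent, with mean $0$ and variance $2$. Also, $\sigma^{-2}\sum_{i\in T}u_i^2v_i^2\to1$ in $L^2$. It follows that
$$\|f^*+E\|=\|g^*-E\|=\sqrt{2\pi}.\tag{7}$$
Direct substitution gives
$$f^*-\tfrac12g^*=\tfrac32(S-E),\qquad g^*-\tfrac12f^*=-\tfrac32(S'-E).\tag{8}$$

Put $\tilde f=f^*/\sqrt{2\pi_k}$ and $\tilde g=g^*/\sqrt{2\pi_k}$. By (5), we have $\sqrt{2\pi}\ge\gamma^2$. By (6) and (7), the norms of $\tilde f$ and $\tilde g$ are within $6/(K\gamma^2)\le\eta/2$ of $1$. By (6), (8) and Theorem 5,
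$$\max\Big(\|\tilde f-\tfrac12\tilde g\|_B,\ \|\tilde g-\tfrac12\tilde f\|_A\Big)\le\frac{3e^{2\epsilon}\sqrt p+9/K}{\gamma^2}\le\frac\eta2.$$

The fourth moments of $\tilde f$ and $\tilde g$ are bounded in terms of $K$ and $\gamma$. Clipping them at a large constant therefore gives functions $f$ and $g$ within $\eta/4$ of them in norm. These functions are efficient, because $\pi_k$ can be estimated by simulating the protocol.

Thus $(f,g)$ is a $(\frac12,\eta)$-pair along every free ultrafilter, and Theorem 2 gives OT.

*High success probability.* Choose $K$ as above for $\gamma=\frac12$, so that $K$ is an absolute constant, and choose $q$ accordingly with $p=\Theta(e^{-4\epsilon})$. Let $\gamma_0=1/(4K^4)$ and $c=p/K$, and fix $\tau=1$ in Step 3. If $\gamma\ge1-\gamma_0$, then a union bound gives $\Pr[|\Delta|>\sigma/K]\le1/K^4$. Hence (6) holds, as does (5) with $\gamma=\frac12$. The rest of the proof, including that of Theorem 5, is unchanged. $\square$

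## C XOR

**Proof (Of Theorem 6).** Let $t=\tanh(\epsilon/2)=(e^\epsilon-1)/(e^\epsilon+1)$. Suppose that infinitely-often OT does not exist, and fix any free ultrafilter. By Theorem 3, the projections $P_A$ and $P_B$ commute.

Definition 1 gives $|\langle h,x\rangle|\le t\langle h,1\rangle$ for every nonnegative efficient function $h$ of $V_B$. By Lemma 1, this extends to all nonnegative $h\in L^2(\mathcal B)$. Hence $\hat x=P_Bx$ satisfies $|\hat x|\le t$ almost surely. Likewise, $\hat y=P_Ay$ satisfies $|\hat y|\le t$.

Since $\hat x=P_BP_Ax=P_AP_Bx$, the variable $\hat x$ lies in $L^2(\mathcal A)$. The output lies in both $L^2(\mathcal A)$ and $L^2(\mathcal B)$. On the limit space, conditioning first on $\mathcal B$ and then on $\mathcal A$ gives
$$\mathbb E[\mathrm{out}\cdot xy]=\mathbb E[\mathrm{out}\cdot\hat xy]=\mathbb E[\mathrm{out}\cdot\hat x\hat y]\le t^2.$$
Therefore $\lim_{\mathcal U}\Pr[\mathrm{out}=xy]\le(1+t^2)/2$ along every free ultrafilter, which contradicts the hypothesis. $\square$
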